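# The Exact $L_1$ Error of Beta and Dirichlet Kernel Estimators for Every Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f_{bn}$ be the Beta kernel estimator, with bandwidth $b$, of a density $f$ on $[0,1]$, or more generally the Dirichlet kernel estimator of a density on the $d$-dimensional simplex. Put

$$J_{bn}=\int |f_{bn}(x)-f(x)|\,dx .$$

Expansions of $\mathbb E(J_{bn})$ are known when $f$ is $C^2$ up to the boundary. We remove all assumptions on $f$. For every density we show that

$$\Lambda(f)=\lim_{n\to\infty} n^{2/(d+4)}\inf_{b>0}\mathbb E(J_{bn})$$

exists in $[0,\infty]$, and we compute it. It is finite if and only if $Lf$ is a finite measure, where $L$ is an explicit differential operator, and it is zero only for the uniform density. For $d=1$,

$$1.028493\ldots\,B(f)\le \Lambda(f)\le 1.376810\ldots\,B(f),$$

where $B(f)$ is an explicit functional and both constants are best possible. We give the best constants in every dimension. The same limit $\Lambda(f)$ holds almost surely for the best bandwidth for the observed sample, and a bandwidth computed from the data attains it.

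**Key words and phrases.** Beta kernel, Dirichlet kernel, $L_1$ error, saturation, bandwidth selection, unbounded density.

## 1 Introduction

Let $S=\{x\in\mathbb R^d: x_0,x_1,\dots,x_d>0\}$, where $x_0=1-x_1-\dots-x_d$, and suppose that $X_1,X_2,\dots$ are independent observations from a density $f$ on $S$. For $b>0$ and $m=1/b$, the Dirichlet kernel estimator is

$$f_{bn}(x)=\frac1n\sum_{j=1}^nK_b(x,X_j),\qquad K_b(x,t)=\Gamma(m+d+1)\prod_{i=0}^d\frac{t_i^{mx_i}}{\Gamma(mx_i+1)}. \tag{1}$$

It goes back to Aitchison and Lauder (1985). For $d=1$ it is the Beta kernel estimator of Chen (1999).

Bouezmarni and Rolin (2001) carried the $L_1$ analysis of Devroye and Penrod (1984) over to the Beta kernel. For $f\in C^2([0,1])$ they give an expansion of $\mathbb E(J_{bn})$ and a bound

$$\limsup_{n\to\infty} n^{2/5}\inf_b\mathbb E(J_{bn})\le C^*B(f),\qquad C^*=1.3768102\ldots$$

Ouimet and Tolosana-Delgado (2022) extended the expansion to $C^2$ densities on the closed simplex. To our knowledge, theirs is the most general exact result. Bertin and Klutchnikoff (2011) and Bertin, Genest, Klutchnikoff and Ouimet (2023) studied the order of the worst-case risk over Hölder classes.

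These results do not identify the densities that are estimated at the rate $n^{-2/(d+4)}$. The expansions also leave out examples as simple as the triangular density with mode $1/2$ and the Beta$(3/2,3/2)$ density.

In Section 2 we determine the limit of $n^{2/(d+4)}\inf_b\mathbb E(J_{bn})$ for every density and every $d$. This gives a necessary and sufficient condition for the rate, a term in the expansion that is absent for smooth densities, and two-sided bounds with optimal constants.

The difficulty lies in the bias. The smoothing is not a convolution, and the differential operator that governs it degenerates on the boundary. For $d\ge2$, an $L_1$ bound on this operator applied to $f$ does not control the individual second derivatives of $f$. We therefore avoid Taylor expansions of $f$. We expand $f$ in a series of polynomials, and we estimate the bias of each polynomial by allowing the bandwidth to be complex.

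In Section 3 we prove the almost sure form of the result and construct a data-driven bandwidth that attains the limit. In Section 4 we apply the criterion to nonsmooth and unbounded densities.

## 2 $L_1$ Rates of Convergence for an Arbitrary Density

We write $\|\cdot\|$ for the $L_1$ norm and for the total variation norm of a measure on the open set $S$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. Put

$$w(x)=x_0x_1\cdots x_d,\qquad a_{il}(x)=x_i\delta_{il}-x_ix_l,\qquad T_bu(x)=\int_SK_b(x,t)u(t)\,dt .$$

Then $\mathbb E f_{bn}=T_bf$ and $T_b1=1$. The matrix $a=(a_{il})_{1\le i,l\le d}$ has determinant $w$. Define

$$Lu=\sum_{i=1}^d\{1-(d+1)x_i\}\,\partial_iu+\frac12\sum_{i,l=1}^da_{il}\,\partial_i\partial_lu=\frac1{2w}\operatorname{div}(w\,a\nabla u). \tag{2}$$

If $u$ is written as a function of $x_0,\dots,x_d$, the first formula holds with the sums starting at $0$. For $d=1$ we have $Lu=(1-2x)u'+\frac12x(1-x)u''$.

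For any density, $Lf$ is a distribution on $S$. Let

$$V(f)=\sup\{\langle Lf,\varphi\rangle:\ \varphi\in C_c^\infty(S),\ |\varphi|\le1\}\in[0,\infty].$$

Thus $V(f)<\infty$ exactly when $Lf$ is a finite signed measure on $S$. No boundary condition is imposed. In that case we write the Lebesgue decomposition as

$$Lf=g\,dx+\nu,\qquad \nu\text{ singular},\qquad V(f)=\|g\|+\|\nu\| .$$

Next, let

$$\alpha(x)=(4\pi)^{-d/4}w(x)^{-1/4}\sqrt{f(x)},\qquad A(f)=\int_S\alpha,\qquad B(f)=A(f)^{\frac4{d+4}}\,V(f)^{\frac d{d+4}} .$$

Since $w^{-1/2}$ is integrable, the Cauchy–Schwarz inequality gives $0<A(f)\le C$ for every density.

For a standard normal variable $Z$, put $\Psi(s,v)=\mathbb E|sZ+v|$, $\psi(u)=\Psi(1,u)$ and $c_0=\sqrt{2/\pi}$. The function $\Psi$ is a norm on $\mathbb R^2$. It depends only on $|s|$ and $|v|$, is strictly increasing in each, and satisfies

$$\max(c_0|s|,|v|)\le\Psi(s,v)\le c_0|s|+|v|. \tag{3}$$

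Finally, set $s_{bn}=n^{-1/2}b^{-d/4}$, $r_n=n^{-2/(d+4)}$ and

$$\Phi(\lambda)=\int_S\Psi(\lambda^{-d/4}\alpha,\lambda g)\,dx+\lambda\|\nu\|,\qquad \Lambda(f)=\inf_{\lambda>0}\Phi(\lambda),$$

with $\Lambda(f)=\infty$ when $V(f)=\infty$.

**Theorem 2.1** *(Exact $L_1$ risk). Let $d\ge1$ and let $f$ be any density on $S$.*

*(a) Let $b\to0$ and $nb^{d/2}\to\infty$. If $V(f)<\infty$, then*

$$\mathbb E(J_{bn})=\int_S\Psi(s_{bn}\alpha,\,bg)\,dx+b\|\nu\|+o(b+s_{bn}). \tag{4}$$

*If $V(f)=\infty$, then $\mathbb E(J_{bn})/b\to\infty$.*

*(b) We have*

$$\lim_{n\to\infty}n^{2/(d+4)}\inf_{b>0}\mathbb E(J_{bn})=\Lambda(f).$$

*The limit is finite if and only if $V(f)<\infty$. It is zero if and only if $f$ is uniform.*

*(c) We have $c_d^*B(f)\le\Lambda(f)\le C_d^*B(f)$, where*

$$c_d^*=\min_{u>0}\frac{\psi(u)}{u^{d/(d+4)}},\qquad C_d^*=\Big(1+\frac d4\Big)\Big(\frac4d\Big)^{\frac d{d+4}}\Big(\frac2\pi\Big)^{\frac2{d+4}} .$$

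*Among densities with $0<V(f)<\infty$, the ratio $\Lambda(f)/B(f)$ has infimum $c_d^*$ and maximum $C_d^*$.*

Suppose that $V(f)<\infty$. By the convexity and monotonicity of $\Psi$, the function $\Phi$ is strictly convex in $\log\lambda$. If also $V(f)>0$, then (3) shows that $\Phi$ tends to infinity at $0$ and at $\infty$. It then has a unique minimizer $\lambda^*$, and the bandwidth $b=\lambda^*r_n$ attains the limit in (b).

**Remark 1.** For $f\in C^2(\bar S)$ we have $\nu=0$, and (4) is the expansion of Ouimet and Tolosana-Delgado (2022). The discussion paper of Bouezmarni and Rolin (2001) has $\frac12|(1-2x)f'|+\frac12|x(1-x)f''|$ in place of $|Lf|$, both in the expansion and in $B(f)$. This should read $|Lf|$. For example, the exact bias for $f(x)=2x$ is $2b(1-2x)/(1+2b)$.

The constants $c_1^*=1.028493\ldots$ and $C_1^*=1.3768102\ldots$ are those found by Devroye and Penrod (1984) for convolution kernels. For such kernels, nonsmooth densities are treated by Devroye and Györfi (1985, Chapter 5), and the limit of the optimal risk is studied by Hall and Wand (1988) and Devroye and Wand (1993). As in these works, we reduce the problem to bias and variance by a normal approximation.

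**Lemma 2.1** *(Devroye and Penrod, 1984). Let $Y_1,\dots,Y_n$ be independent, identically distributed and centered, with variance $\sigma^2>0$ and $\mathbb E|Y_1|^3<\infty$. For an absolute constant $C$,*

$$\sup_{v\in\mathbb R}\Big|\,\mathbb E\Big|\frac1n\sum_{j=1}^nY_j+v\Big|-\Psi\Big(\frac\sigma{\sqrt n},v\Big)\Big|\le\frac{C\,\mathbb E|Y_1|^3}{n\sigma^2}.$$

We next record some formulas for the kernel. With $D(x,t)=\sum_{i=0}^dx_i\log(x_i/t_i)$ and $Q_b(x)=K_b(x,x)$,

$$K_b(x,t)=Q_b(x)e^{-D(x,t)/b}.$$

The usual lower bounds for the Kullback–Leibler divergence give $D\ge\frac12|x-t|^2$ and $D\ge\sum_i(\sqrt{x_i}-\sqrt{t_i})^2$. Since $\Gamma(z+1)\asymp(1+z)^{1/2}z^ze^{-z}$ on $[0,\infty)$, we have, uniformly in $x$ and $b$,

$$Q_b(x)\asymp(1+m)^{d+1/2}\prod_{i=0}^d(1+mx_i)^{-1/2}.$$

Hence

$$Q_b\asymp Q_{2b},\qquad Q_b\le Cb^{-d/2}w^{-1/2}\ \ (b\le1),\qquad Q_b\le C\ \ (b\ge1). \tag{5}$$

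Stirling's formula also gives, uniformly on compact subsets of $S$,

$$Q_b=(2\pi b)^{-d/2}w^{-1/2}\{1+O(b)\},\qquad b\to0. \tag{6}$$

For $\kappa\in\mathbb N_0^{d+1}$, write $x^\kappa=x_0^{\kappa_0}\cdots x_d^{\kappa_d}$, $\kappa!=\prod_i\kappa_i!$ and $k=|\kappa|=\sum_i\kappa_i$. The moments of the Dirichlet distribution give $\|x^\kappa\|=\kappa!/(k+d)!$ and

$$T_bx^\kappa=\frac{\prod_{i=0}^d\prod_{r=1}^{\kappa_i}(x_i+rb)}{\prod_{r=1}^k\{1+(d+r)b\}}. \tag{7}$$

From (2),

$$Lx^\kappa=\frac12\sum_{i=0}^d\kappa_i(\kappa_i+1)\frac{x^\kappa}{x_i}-\ell_kx^\kappa,\qquad \ell_k=\frac{k(k+2d+1)}2. \tag{8}$$

The right side of (8) is the derivative of (7) at $b=0$. So $(T_bp-p)/b\to Lp$ uniformly for each polynomial $p$. By (8) and induction on $k$, every polynomial has the form $Lp+\text{constant}$ with $p$ a polynomial.

**Lemma 2.2.** *(i) For all $b>0$, $R\ge0$ and $t\in S$,*

$$\int_{|x-t|\ge R\sqrt b}K_b(x,t)\,dx\le Ce^{-R^2/4}.$$

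*In particular, $\|T_bu\|\le C\|u\|$.*

*(ii) For all $b>0$ and $t\in S$, $\int_S|b\,\partial_bK_b(x,t)|\,dx\le C$.*

*(iii) Let $u\in L_1(S)$ and $b\to0$. Then $T_bu\to u$ in $L_1$, and $(T_bu-u)/b\to Lu$ as distributions on $S$.*

**Proof.** (i) Take first $R=0$. The case $b\ge1$ is clear from (5). For $b\le1$ it is enough, by symmetry, to integrate over $x_0\ge1/(d+1)$. On this set,

$$K_b(x,t)\le C\prod_{i=1}^d(m/x_i)^{1/2}e^{-m(\sqrt{x_i}-\sqrt{t_i})^2},$$

and each factor has integral at most $2\sqrt\pi$ over $(0,\infty)$. For general $R$, use $K_b\le CK_{2b}\,e^{-D/(2b)}$ and $D\ge\frac12|x-t|^2$.

(ii) The bound $0\le(\Gamma'/\Gamma)(z+1)-\log z\le1/z$ shows that

$$\partial_m\log Q_{1/m}(x)=\frac{\Gamma'}{\Gamma}(m+d+1)-\sum_{i=0}^dx_i\Big\{\frac{\Gamma'}{\Gamma}(mx_i+1)-\log x_i\Big\}$$

has modulus at most $C/m$. Therefore $|b\,\partial_bK_b|\le(C+D/b)K_b\le CK_{2b}$, and (i) applies.

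(iii) Both assertions hold for polynomials, which are dense in $L_1$. The first extends to all $u$ by (i). The second extends once we show that, for each fixed $\varphi\in C_c^\infty(S)$,

$$\sup_{t\in S}\Big|\int_S\varphi(x)K_b(x,t)\,dx-\varphi(t)\Big|=O(b). \tag{9}$$

Choose $\delta>0$ such that the closed $2\delta$-neighbourhood of $\operatorname{supp}\varphi$ lies in $S$. By (i), we need only consider $t$ within $\delta$ of the support, and $x=t+\sqrt b\,z$ with $|z|\le\delta/\sqrt b$. Uniformly in this range,

$$D(x,t)/b=q_t(z)+\sqrt b\,P_t(z)+O(b|z|^4),\qquad q_t(z)=\tfrac12z^\top a(t)^{-1}z,$$

where $P_t$ is a cubic form with bounded coefficients. Both $D/b$ and $q_t$ are at least $|z|^2/2$. Using (6), and expanding the exponential and $\varphi w^{-1/2}$, we get

$$b^{d/2}\varphi(x)K_b(x,t)=\frac{e^{-q_t(z)}}{\sqrt{(2\pi)^dw(t)}}\{\varphi(t)+\sqrt b\,\tilde P_t(z)\}+O\big(b(1+|z|^6)e^{-|z|^2/2}\big),$$

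where $\tilde P_t$ is an odd polynomial. The odd term has integral zero over the ball, and (9) follows. ∎

### 2.1 Bias and Variance without Smoothness

The first lemma is the key estimate. It is uniform over all monomials, including those concentrated near a face or a vertex of $S$.

**Lemma 2.3.** *There are constants $c_1\in(0,1)$ and $C$, depending only on $d$, such that for $|\kappa|=k\ge1$ and $0<b\le c_1/k$,*

$$\|(T_b-I-bL)x^\kappa\|\le C(bk)^2\|x^\kappa\| .$$

**Proof.** Let $F(z,x)$ be the right side of (7) with $b=z/k$ and $z$ complex. It is holomorphic for $|z|<1/(d+1)$. We show that, for a small enough $\delta\le1/(2d+2)$ depending only on $d$,

$$\|F(z,\cdot)\|\le C\|x^\kappa\|,\qquad|z|\le\delta. \tag{10}$$

Put $\omega(v)=\min(v^2,|v|)$. There are absolute constants $\delta_0,c_2>0$ such that

$$|1+\rho v|\le\exp\{v\operatorname{Re}\rho-c_2\,\omega(v)\},\qquad v\ge-1,\quad \rho\in\mathbb C,\quad|\rho-1|\le\delta_0 . \tag{11}$$

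To see this, take $\delta_0\le0.1$. For $|v|\le1/4$, the series for $\log(1+\rho v)$ gives $\log|1+\rho v|\le v\operatorname{Re}\rho-v^2/10$. For $v\ge10$, use $\log(1+1.1v)\le v/2$. On the compact set $[-1,-1/4]\cup[1/4,10]$, the function $|1+\rho v|e^{-v\operatorname{Re}\rho}$ has maximum less than $1$ when $\rho=1$. By continuity it stays bounded away from $1$ for $\rho$ near $1$. This proves (11).

Now put $p_i=\kappa_i/k$, $E=\{i:\kappa_i\ge1\}$, $v_i=x_i/p_i-1$ for $i\in E$, and $Y=k\sum_{i\notin E}x_i$. Then $\sum_{i\in E}\kappa_iv_i=-Y$. With $\rho(\tau)=1/(1+\tau z)$,

$$x_i+rz/k=p_i\,(1+rz/\kappa_i)\,\{1+\rho(r/\kappa_i)v_i\}.$$

Hence, with $0^0=1$,

$$F(z,x)=p^\kappa\,\Pi(z)\prod_{i\in E}\prod_{r=1}^{\kappa_i}\{1+\rho(r/\kappa_i)v_i\},\qquad \Pi(z)=\frac{\prod_{i\in E}\prod_{r=1}^{\kappa_i}(1+rz/\kappa_i)}{\prod_{r=1}^k\{1+(d+r)z/k\}} .$$

For $h\in C^1([0,1])$ and $j\ge1$,

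$$\Big|\sum_{r=1}^jh(r/j)-j\int_0^1h\Big|\le\sup|h'|. \tag{12}$$

Replacing $d+r$ by $r$ in the denominator changes $\log|\Pi|$ by at most $2d\delta$. Apply (12) to $h(\tau)=\log|1+\tau z|$. The integrals cancel because $\sum_i\kappa_i=k$, so $|\Pi(z)|\le C$.

Next apply (12) to $h=\operatorname{Re}\rho$. For small $\delta$ we have $|\rho-1|\le\delta_0$ on $[0,1]$, $|h'|\le4\delta$ and $\int_0^1h\ge1/2$. By (11), the logarithm of the modulus of the double product in $F$ is at most

$$-\frac Y2+\sum_{i\in E}\{4\delta|v_i|-c_2\kappa_i\,\omega(v_i)\}.$$

Since $|v|\le1+\omega(v)$, taking $\delta\le c_2/8$ gives

$$|F(z,x)|\le Cp^\kappa\exp\Big\{-\frac k2\sum_{i\notin E}x_i-\frac{c_2}2\sum_{i\in E}\kappa_i\,\omega(v_i)\Big\}.$$

By symmetry, assume that $\kappa_0\ge k/(d+1)$. Discard the term $i=0$ and integrate separately in $x_1,\dots,x_d$. An index outside $E$ contributes at most $2/k$. An index in $E$ contributes at most $Cp_i/\sqrt{\kappa_i}=C\sqrt{\kappa_i}/k$. Thus

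$$\|F(z,\cdot)\|\le Cp^\kappa k^{-d}\prod_{i=1}^d(1+\kappa_i)^{1/2}.$$

By Stirling's formula, $\|x^\kappa\|\asymp p^\kappa k^{-d-1/2}\prod_{i=0}^d(1+\kappa_i)^{1/2}$. As $\kappa_0\asymp k$, this proves (10).

For $|z|\le\delta/2$, Cauchy's formula gives

$$F(z,x)-F(0,x)-z\,\partial_zF(0,x)=\frac{z^2}{2\pi i}\oint_{|\zeta|=\delta}\frac{F(\zeta,x)}{\zeta^2(\zeta-z)}\,d\zeta .$$

At $z=bk$, the left side is $(T_b-I-bL)x^\kappa$. Taking $L_1$ norms proves the lemma with $c_1=\delta/2$. ∎

To pass from monomials to densities we use the Bernstein–Durrmeyer operators with Jacobi weight $w$. For a finite signed measure $\mu$ on $S$, or an integrable function, let

$$M_k\mu(x)=\int_SH_k(x,t)w(t)\,\mu(dt),\qquad H_k(x,t)=k!\,(k+2d+1)!\sum_{|\kappa|=k}\frac{x^\kappa t^\kappa}{\kappa!\,(\kappa+\mathbf 1)!},$$

where $\mathbf 1=(1,\dots,1)$. The identity (15) below and the resulting telescoping series are familiar in the theory of these operators; see Berens and Xu (1991) and Ditzian (1995). We need them in unweighted $L_1$ and for distributional $Lf$, so we give the proofs.

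If $\xi_t$ is multinomial with $k+d+1$ trials and probabilities $t_0,\dots,t_d$, then

$$H_k(x,t)w(t)=\theta_k\sum_{|\kappa|=k}\mathbb P(\xi_t=\kappa+\mathbf 1)\frac{x^\kappa}{\|x^\kappa\|},\qquad\theta_k=\frac{k!\,(k+2d+1)!}{(k+d)!\,(k+d+1)!}\longrightarrow1. \tag{13}$$

Together with Lemma 2.3, this gives

$$\|M_k\mu\|\le C\|\mu\|,\qquad\|(T_b-I-bL)M_k\mu\|\le C(bk)^2\|\mu\|\quad\text{if }bk\le c_1. \tag{14}$$

Apply (8) to $H_k$, lower $\kappa_i$ by one in the $i$th sum, and use $\sum_it_i=1$. Since $H_k$ is symmetric, we obtain

$$L_xH_k=L_tH_k=\ell_k(H_{k-1}-H_k),\qquad k\ge1. \tag{15}$$

**Lemma 2.4.** *Let $u\in L_1(S)$, and suppose that $\mu=Lu$ is a finite measure on $S$. Then $\int w\,d\mu=0$, so that $M_0\mu=0$, and*

$$u=M_0u-\sum_{k\ge1}\ell_k^{-1}M_k\mu\quad\text{in }L_1 .$$

*In particular, $Lu=0$ implies that $u$ is constant.*

**Proof.** We first show that, for every polynomial $q$,

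$$\int qw\,d\mu=\int u\,w\,Lq\,dx. \tag{16}$$

Take a smooth function $\chi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$, and put $\chi_\varepsilon(x)=\prod_{i=0}^d\chi(x_i/\varepsilon)$. By the divergence form in (2),

$$\int\chi_\varepsilon qw\,d\mu=\int uw\,L(\chi_\varepsilon q)\,dx .$$

The function $L(\chi_\varepsilon q)-\chi_\varepsilon Lq$ vanishes unless $\min_ix_i\le2\varepsilon$. It is $O(1/\varepsilon)$, because $|a_{il}|\le\min(x_i,x_l)$. On the same set, $w\le2\varepsilon$. Its integral against $uw$ is therefore $O(\int_{\min_ix_i\le2\varepsilon}|u|)$, which tends to zero. This proves (16).

Taking $q=1$ gives $\int w\,d\mu=0$. Taking $q=H_k(x,\cdot)$ and using (15) gives $M_k\mu=\ell_k(M_{k-1}u-M_ku)$. It remains to check that $M_ku\to u$ in $L_1$.

By (14), it suffices to take $u=x^\beta$. With rising factorials,

$$M_kx^\beta=\sum_{|\kappa|=k}\frac{k!}{\kappa!}x^\kappa\,\frac{\prod_i(\kappa_i+2)_{\beta_i}}{(k+2d+2)_{|\beta|}} .$$

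This tends boundedly to $x^\beta$ by the law of large numbers. Finally, $M_0u$ is constant. ∎

For an arbitrary finite signed measure $\mu$ on $S$, define

$$R_b\mu=M_0\mu-\frac1b\sum_{k\ge1}\ell_k^{-1}(T_b-I)M_k\mu .$$

By Lemma 2.4,

$$R_b(Lu)=(T_bu-u)/b\quad\text{whenever $u\in L_1$ and $Lu$ is a finite measure.} \tag{17}$$

**Lemma 2.5.** *(i) $\|R_b\mu\|\le C\|\mu\|$ for all $b>0$.*

*(ii) If $h\in L_1(S)$, then $R_bh\to h$ in $L_1$ as $b\to0$.*

*(iii) $\limsup_{b\to0}\|R_b\mu\|\le\|\mu\|$.*

**Proof.** By (15), $\sum_{k=1}^N\ell_k^{-1}LM_k\mu=M_0\mu-M_N\mu$. So for each $N\ge0$,

$$R_b\mu=M_N\mu-\sum_{k=1}^N\frac{(T_b-I-bL)M_k\mu}{b\ell_k}-\sum_{k>N}\frac{(T_b-I)M_k\mu}{b\ell_k}. \tag{18}$$

If $bN\le c_1$, the first sum has norm at most $CbN\|\mu\|$ by (14). For every $N$, the second sum has norm at most $C\|\mu\|/\{b(N+1)\}$. The choice $N=\lfloor c_1/b\rfloor$ proves (i).

Since $M_k1=1$, we have $R_b1=1$. By (17), $R_bLp\to Lp$ for polynomials $p$. Hence (ii) holds for all polynomials, and by (i) it holds on $L_1$.

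For (iii), note that $R_b\mu=\int R_b\delta_y\,\mu(dy)$, where $y\mapsto R_b\delta_y$ is continuous with values in $L_1$. By (i) and dominated convergence, it suffices to prove that $\|R_b\delta_y\|\to1$ for each $y\in S$.

Fix $y$, and let $\gamma_\sigma$ be the centered normal density on $\mathbb R^d$ with covariance $\sigma a(y)$. Extend functions by zero outside $S$ and put $U_bu(z)=b^{d/2}u(y+\sqrt b\,z)$. This map preserves the $L_1$ norm. By (6) and the expansion of $D$ used in Lemma 2.2,

$$b^{d/2}K_b(y+\sqrt b\,z,\,y+\sqrt b\,z')\to\gamma_1(z-z') \tag{19}$$

locally uniformly in $(z,z')$. We claim that, if $b\to0$ and $2/(bk)\to\sigma\in(0,\infty)$, then

$$U_bM_k\delta_y\to\gamma_\sigma,\qquad U_bT_bM_k\delta_y\to\gamma_{\sigma+1}\qquad\text{in }L_1(\mathbb R^d). \tag{20}$$

In (13) we have $x^\kappa/\|x^\kappa\|=K_{1/k}(\kappa/k,x)$. By the central limit theorem, the coordinates $1,\dots,d$ of $\{(\xi_y-\mathbf 1)/k-y\}/\sqrt b$ converge in law to $\gamma_{\sigma/2}$. By (19) with bandwidth $1/k$,

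$$b^{d/2}K_{1/k}(y+\sqrt b\,z',\,y+\sqrt b\,z)\to\gamma_{\sigma/2}(z-z')$$

locally uniformly. Restricting the mixture (13) to bounded $z'$, and then letting the bound grow, gives

$$\liminf U_bM_k\delta_y(z)\ge(\gamma_{\sigma/2}*\gamma_{\sigma/2})(z)=\gamma_\sigma(z).$$

The functions on the left are nonnegative and have integral at most $\theta_k\to1$. Scheffé's argument gives the first limit in (20).

For $h\in C_c(\mathbb R^d)$, (19) shows that $U_bT_bU_b^{-1}h\to\gamma_1*h$ locally uniformly. Lemma 2.2(i) controls the tails, so the convergence also holds in $L_1$. Approximating $\gamma_\sigma$ by such functions $h$, and using the uniform boundedness of $T_b$, gives the second limit in (20).

Now fix $0<\varepsilon<c_1$. In (18), take $\mu=\delta_y$ and $N=\lfloor\varepsilon/b\rfloor$. Remove the first sum, and remove the terms $k>1/(\varepsilon b)$ from the second. The error has norm at most $C\varepsilon$. Write the remaining sum as an integral in $\tau$, with $k=\lceil\tau/b\rceil$, so that $b^2\ell_k\to\tau^2/2$. By (20) and dominated convergence, the image under $U_b$ of the retained terms tends in $L_1$ to

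$$\gamma_{2/\varepsilon}-\int_\varepsilon^{1/\varepsilon}(\gamma_{1+2/\tau}-\gamma_{2/\tau})\frac{2\,d\tau}{\tau^2}
=\Big(\gamma_{2/\varepsilon}-\int_{2/\varepsilon}^{1+2/\varepsilon}\gamma_\sigma\,d\sigma\Big)+\int_{2\varepsilon}^{1+2\varepsilon}\gamma_\sigma\,d\sigma .$$

The last integral is a probability density. By scaling, the bracket has norm at most $\sup_{1\le\sigma\le1+\varepsilon/2}\|\gamma_\sigma-\gamma_1\|$. Letting $\varepsilon\to0$ proves that $\|R_b\delta_y\|\to1$. ∎

**Lemma 2.6** *(Bias). Let $f$ be any density, and put $\Delta_b=(T_bf-f)/b$.*

*(i) $\|\Delta_b\|\to V(f)$ as $b\to0$.*

*(ii) If $V(f)<\infty$, then as $b\to0$, uniformly in $\sigma,\lambda\ge0$,*

$$\int_S\Psi(\sigma\alpha,\lambda\Delta_b)=\int_S\Psi(\sigma\alpha,\lambda g)+\lambda\|\nu\|+(\sigma+\lambda)\,o(1).$$

*(iii) If $f$ is not uniform, then $V(f)>0$, and $\inf_{b\ge b_0}\|T_bf-f\|>0$ for every $b_0>0$.*

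**Proof.** (i) Lemma 2.2(iii) gives $\liminf\|\Delta_b\|\ge V(f)$. If $V(f)<\infty$, then (17) and Lemma 2.5(iii) give $\limsup\|\Delta_b\|\le V(f)$.

(ii) Put $e_b=\Delta_b-g=(R_bg-g)+R_b\nu$. By Lemma 2.5, $\limsup\|e_b\|\le\|\nu\|$. By Lemma 2.2(iii), $e_b\to\nu$ as distributions.

Since $\nu$ is singular, it is carried by open sets $U\subset S$ of arbitrarily small Lebesgue measure. For each such $U$, testing against $C_c^\infty(U)$ gives $\liminf\int_U|e_b|\ge\|\nu\|$. It follows that $\|e_b\|\to\|\nu\|$ and $\int_{S\setminus U}|e_b|\to0$. Hence $e_b\to0$ in measure.

By homogeneity, assume that $\sigma+\lambda=1$. The triangle inequality for $\Psi$ gives

$$\big|\Psi(\sigma\alpha,\lambda g+\lambda e_b)-\Psi(\sigma\alpha,\lambda g)-\lambda|e_b|\big|\le2\min(|e_b|,\alpha+|g|).$$

The integral of the right side tends to zero by dominated convergence.

(iii) Lemma 2.4 gives $V(f)>0$. The kernel (1) is bounded for $(m,x)\in[0,1/b_0]\times\bar S$ and $t\in S$. For each $t\in S$ it is continuous in $(m,x)$, and it equals $d!$ at $m=0$. So $\|T_{1/m}f-f\|$ is continuous on $[0,1/b_0]$ and positive at $m=0$.

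Suppose that $T_bf=f$ for some finite $b$. Then $f$ has a version that is continuous on $\bar S$. At a maximum point $x^*$, the value $f(x^*)$ is the average of $f$ under the strictly positive density $K_b(x^*,\cdot)$. This forces $f$ to be constant, a contradiction. ∎

**Lemma 2.7** *(Variance). Let $f$ be any density, and put $v_b(x)=\operatorname{Var}K_b(x,X_1)$. Then $\|b^{d/4}\sqrt{v_b}\|\le C$ for $b\le1$, and*

$$\eta(b):=\|b^{d/4}\sqrt{v_b}-\alpha\|\to0\quad\text{as }b\to0 .$$

**Proof.** Since $K_b^2=(Q_b^2/Q_{b/2})K_{b/2}$,

$$b^{d/2}v_b=q_b\,T_{b/2}f-b^{d/2}(T_bf)^2,\qquad q_b=b^{d/2}Q_b^2/Q_{b/2}.$$

By (5), $q_b\le Cw^{-1/2}$ for $b\le1$. The first assertion follows from the Cauchy–Schwarz inequality and Lemma 2.2(i).

By (6) and dominated convergence, $\sqrt{q_b}\to(4\pi)^{-d/4}w^{-1/4}$ in $L_2$. By Lemma 2.2(iii), $\sqrt{T_{b/2}f}\to\sqrt f$ in $L_2$. Their product tends to $\alpha$ in $L_1$. It differs from $b^{d/4}\sqrt{v_b}$ by at most $b^{d/4}T_bf$, whose norm tends to zero. ∎

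### 2.2 Proof of Theorem 2.1

Write $A=A(f)$ and $V=V(f)$.

**Part (a).** Apply Lemma 2.1 to $Y_j=K_b(x,X_j)-T_bf(x)$, with $v=T_bf(x)-f(x)$. Since $|Y_j|\le Q_b(x)$, the error is at most $CQ_b(x)/n$. If the variance is zero there is no error. Integrate in $x$, and use (3), (5) and Lemma 2.7. For every density, every $n$ and every $b\le1$, we get

$$\Big|\mathbb E(J_{bn})-\int_S\Psi(s_{bn}\alpha,\,b\Delta_b)\Big|\le s_{bn}\,\eta(b)+Cs_{bn}^2 . \tag{21}$$

If $V<\infty$, then (4) follows from Lemma 2.6(ii). If $V=\infty$, use Lemma 2.6(i) and Jensen's inequality $\mathbb E(J_{bn})\ge\|T_bf-f\|$.

**Part (b).** For $b=\lambda r_n$ we have $s_{bn}=\lambda^{-d/4}r_n$. So when $V<\infty$, part (a) gives

$$r_n^{-1}\,\mathbb E(J_{\lambda r_n,n})\to\Phi(\lambda)\quad\text{locally uniformly in }\lambda\in(0,\infty). \tag{22}$$

The upper limit in (b) is therefore at most $\Lambda(f)$. This settles the uniform density, for which $\Phi(\lambda)=c_0A\lambda^{-d/4}$ and $\Lambda(f)=0$.

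Let $f$ be nonuniform, and fix $\lambda>0$. Jensen's inequality and Lemma 2.6(i), (iii) give

$$\liminf_n\ r_n^{-1}\inf_{b\ge\lambda r_n}\mathbb E(J_{bn})\ge\lambda V. \tag{23}$$

For $b\le\lambda r_n$, put $n'=\lceil n(\lambda r_n/b)^{d/2}\rceil\ge n$. The estimator $f_{bn'}$ is the average of the estimators built from all subsamples of size $n$. Hence $\mathbb E(J_{bn})\ge\mathbb E(J_{bn'})$. Also $s_{bn'}\sim\lambda^{-d/4}r_n$, uniformly in these $b$. Applying (21) and (3) to the pair $(b,n')$ gives

$$\liminf_n\ r_n^{-1}\inf_{b\le\lambda r_n}\mathbb E(J_{bn})\ge c_0A\lambda^{-d/4}. \tag{24}$$

If $V=\infty$, combine (23) and (24) and let $\lambda\to0$. If $0<V<\infty$, use (24) with a small $\lambda$, (23) with a large $\lambda$, and (22) in between. In both cases the lower limit is at least $\Lambda(f)$. The criteria for the limit to be finite or zero follow from the bounds in (c) and Lemma 2.6(iii).

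**Part (c).** The cases $V=0$ and $V=\infty$ are immediate. Otherwise, the substitution $u=\lambda^{(d+4)/4}V/A$ gives

$$\frac{\Lambda(f)}{B(f)}=\inf_{u>0}u^{-d/(d+4)}\Big\{\int_S\Psi\Big(\frac\alpha A,\frac{u|g|}V\Big)+\frac{u\|\nu\|}V\Big\}. \tag{25}$$

The expression in braces is at least $\Psi(1,u)=\psi(u)$, because $\Psi$ is a norm. By (3) it is at most $c_0+u$, with equality if $g=0$. The minimum of $(c_0+u)u^{-d/(d+4)}$ is $C_d^*$, attained at $u=dc_0/4$. This proves both bounds.

To attain the upper bound, put $W(t)=t^2(1-t)^{2d}$. For $f(x)=h(x_1)$, formula (2) becomes

$$Lf=\frac{x_1(1-x_1)}{2W(x_1)}\,(Wh')'(x_1).$$

Choose $h$ positive and Lipschitz, with $h'$ a nonzero multiple of $W^{-1}\mathbf 1_{(1/3,2/3)}$, and normalize so that $f$ is a density. Then $Lf$ is a nonzero finite measure carried by $\{x_1=1/3\}\cup\{x_1=2/3\}$. So $g=0$ and $\Lambda(f)=C_d^*B(f)$.

For the lower bound, choose polynomials $q_j$ that tend in $L_1$ to $w^{-1/4}\operatorname{sign}(x_0-x_1)$. We may take them antisymmetric under the exchange of $x_0$ and $x_1$, so that $\int q_jw=0$. Write $q_j=Lp_j+\text{constant}$, with $p_j$ a polynomial and $\int p_j=0$. The constant is zero, because $\int wLp_j=0$ by Lemma 2.4.

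If $\varepsilon_j\downarrow0$ fast enough, the functions $f_j=d!+\varepsilon_jp_j$ are densities and tend uniformly to $d!$. For these densities $\nu=0$, and both $\alpha/A$ and $|g|/V$ tend in $L_1$ to $w^{-1/4}/\int w^{-1/4}$. By (25), $\limsup_j\Lambda(f_j)/B(f_j)\le\psi(u)u^{-d/(d+4)}$ for every $u>0$. Hence the infimum of the ratio is $c_d^*$. ∎

## 3 Almost Sure Convergence and a Data-Driven Bandwidth

We now show that no rule for choosing $b$ can improve on $\Lambda(f)$, even if it knows both $f$ and the sample, and that a rule using only the sample attains it.

The rule is a plug-in rule in the spirit of Hall and Wand (1988). It estimates the bias by a difference of two estimators, as in the double kernel method of Devroye (1989). For other selectors for the Beta kernel, see Bertin and Klutchnikoff (2014) and Hallberg Szabadváry (2026).

Put $\beta_n=\sqrt{r_n}$ and

$$\hat\alpha=(4\pi)^{-d/4}w^{-1/4}\sqrt{f_{r_n,n}},\qquad\hat g=\frac{f_{\beta_n,n}-f_{r_n,n}}{\beta_n},\qquad\hat\Phi(\lambda)=\int_S\Psi(\lambda^{-d/4}\hat\alpha,\lambda\hat g).$$

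Like $\Phi$, the function $\hat\Phi$ is strictly convex in $\log\lambda$. Let $\hat\lambda$ be its minimizer on $[r_n,1/r_n]$, and set $\hat b=\hat\lambda r_n$.

**Theorem 3.1.** *For every density $f$ on $S$, almost surely,*

$$\lim_{n\to\infty}n^{2/(d+4)}\inf_{b>0}J_{bn}=\lim_{n\to\infty}n^{2/(d+4)}J_{\hat bn}=\Lambda(f).$$

*If $0<V(f)<\infty$, then also $\hat\lambda\to\lambda^*$ and $J_{\hat bn}/\inf_bJ_{bn}\to1$ almost surely.*

The proof needs a concentration bound. The use of bounded differences for the $L_1$ error is due to Devroye (1991).

**Lemma 3.1.** *Let $G_{bn}$ denote either $J_{bn}$ or $\|f_{bn}-T_bf\|$. Almost surely,*

$$\sup_{n^{-3}\le b\le1}|G_{bn}-\mathbb E(G_{bn})|=O\big(\sqrt{(\log n)/n}\big)=o(r_n).$$

**Proof.** By Lemma 2.2(i), changing one observation changes $G_{bn}$ by at most $C/n$. The inequality of McDiarmid (1989) gives

$$\mathbb P(|G_{bn}-\mathbb E(G_{bn})|>t)\le2e^{-2nt^2/C^2}.$$

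By Lemma 2.2(ii), $G_{bn}$ and its mean are $C$-Lipschitz in $\log b$. Take a grid of mesh at most $1/n$ in $\log b$, with $O(n\log n)$ points, and let $t$ be a large multiple of $\sqrt{(\log n)/n}$. A union bound and the Borel–Cantelli lemma finish the proof. ∎

**Proof of Theorem 3.1.** Theorem 2.1(b), (22) and Lemma 3.1 show that, almost surely,

$$r_n^{-1}\inf_{n^{-3}\le b\le1}J_{bn}\to\Lambda(f).$$

For uniform $f$, this gives the first limit. For nonuniform $f$, we show that $J_{bn}$ is eventually bounded away from zero on the two remaining ranges of $b$.

Let $b<n^{-3}$, and let $U$ be the union of the balls of radius $R\sqrt b$ around $X_1,\dots,X_n$. By Lemma 2.2(i), a fixed large $R$ ensures that $\int_{S\setminus U}f_{bn}\le1/4$. The volume of $U$ is at most $CR^dn^{-1/2}$. So for large $n$, whatever the sample, $\int_Uf\le1/4$ and $J_{bn}\ge1/2$.

For $b\ge1$, the kernel is bounded and is continuous in the parameter $(m,x)$ on the compact set $[0,1]\times\bar S$. The strong law of large numbers holds uniformly over such a family (Jennrich, 1969, Theorem 2). Thus $\sup_{b\ge1}\|f_{bn}-T_bf\|\to0$ almost surely, and Lemma 2.6(iii) gives the required bound. This proves the first limit, and also the second when $V(f)=\infty$.

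Suppose now that $V(f)<\infty$. Lemma 2.7 gives

$$\mathbb E\|f_{bn}-T_bf\|\le Cs_{bn},\qquad b\le1. \tag{26}$$

By (22), (26) and Lemma 3.1, both $J_{r_n,n}$ and $\|f_{\beta_n,n}-T_{\beta_n}f\|$ are almost surely $O(r_n)=o(\beta_n)$. Therefore

$$\|\hat g-\Delta_{\beta_n}\|\to0,\qquad\|\hat\alpha-\alpha\|\le CJ_{r_n,n}^{1/2}\to0 .$$

By Lemma 2.6(ii), almost surely $\hat\Phi(\lambda)\to\Phi(\lambda)$ for all $\lambda>0$.

If $V(f)>0$, convexity in $\log\lambda$ gives $\hat\lambda\to\lambda^*$. Then (22) and Lemma 3.1 give $r_n^{-1}J_{\hat bn}\to\Phi(\lambda^*)=\Lambda(f)$. This limit is positive and finite, so the ratio in the theorem tends to one.

If $V(f)=0$, then $\Phi$ is strictly decreasing, and convexity gives $\hat\lambda\to\infty$. Here $T_bf=f$ and $\hat b\in[n^{-3},1]$. By (26) and Lemma 3.1, $r_n^{-1}J_{\hat bn}\le C\hat\lambda^{-d/4}+o(1)\to0$. ∎

## 4 Nonsmooth and Unbounded Densities

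For the Beta kernel, and for Dirichlet densities in any dimension, the condition $V(f)<\infty$ takes an elementary form.

**Theorem 4.1.** *(a) Let $d=1$. Then $\inf_b\mathbb E(J_{bn})=O(n^{-2/5})$ if and only if the distribution $f''$ is a locally finite measure on $(0,1)$ with*

$$\int_0^1x(1-x)\,|f''|(dx)<\infty. \tag{27}$$

*Every such density has a version that is absolutely continuous on $[0,1]$. In particular, if $f$ is essentially unbounded or has an interior jump, then $n^{2/5}\inf_bJ_{bn}\to\infty$ almost surely.*

*(b) Let $d\ge1$, and let $f$ be a Dirichlet density. Then $\inf_b\mathbb E(J_{bn})=O(n^{-2/(d+4)})$ if and only if all its parameters are at least $1$.*

**Proof.** By Theorems 2.1 and 3.1, we only have to examine the condition $V(f)<\infty$.

(a) Here $w=x(1-x)$ and $2wLf=(w^2f')'$. If $\mu=Lf$ is a finite measure, there is a real number $\ell$ such that, almost everywhere,

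$$f'(x)=\frac{\ell}{w(x)^2}+\frac2{w(x)^2}\int_{(0,x]}w\,d\mu .$$

By Fubini's theorem, the modulus of the second term has integral at most $8\|\mu\|$ over $(0,1/2)$. If $\ell\ne0$, then $f(x)\sim-\ell/x$ at $0$, which contradicts integrability. So $f'$ is integrable near $0$, and by symmetry near $1$. Hence $f$ is absolutely continuous on $[0,1]$, and $wf''=2\mu-2(1-2x)f'$ is a finite measure.

Conversely, assume (27). Integrating $f''$ from $1/2$ and using Fubini's theorem gives $f'\in L_1$. Then $Lf=(1-2x)f'+\frac12wf''$ is a finite measure.

(b) The density is proportional to $x^\kappa$, where the numbers $\kappa_i+1>0$ are its parameters. Formula (8) remains valid on $S$ for real exponents. If all $\kappa_i\ge0$, each nonzero term in it is integrable. If some $\kappa_i\in(-1,0)$, then near a point where $x_i=0$ and all other coordinates are positive, $|Lf|$ has exact order $x_i^{\kappa_i-1}$. This is not integrable. ∎

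**Remark 2.** The density $f(x)=1.1\,x^{1/10}$ is Hölder of order only $1/10$, for which the bound of Bertin et al. (2023) gives the rate $n^{-1/12}$. By Theorems 2.1 and 4.1, its exact rate is $n^{-2/5}$.

For the triangular density $f(x)=4\min(x,1-x)$, we have $g=4|1-2x|$ and $\nu=-\delta_{1/2}$. The singular term in (4) is then exactly $b$, one third of the asymptotic integrated absolute bias $3b$.
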